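# Dimension-Free Approximate Pure Equilibria of Nonconvex Generalized Nash Games with Cocoercive Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-player games with arbitrary compact strategy sets and continuous private costs. Each player pays for a bounded vector contribution at prices that depend on the average contribution. For nonlinear prices without a potential, known methods give pure $\varepsilon$-equilibria with $\varepsilon$ of order $\sqrt d/N$, where $d$ is the dimension of the aggregate, or of order $N^{-1/2}$. We prove that $\varepsilon=O((\log N)/N)$ is attainable when the price map is cocoercive, for example strongly monotone and Lipschitz. The constant depends neither on $d$ nor on the strategy sets. Given best response, price and projection oracles, a randomized algorithm finds such an equilibrium with a number of calls polynomial in $N$ and in the scaled range of the costs. The algorithm also handles $m$ shared linear constraints on the average that are feasible after convexification, provided each capacity may move by $O(\sqrt{\log N\log 2m}/N)$. The bound on $\varepsilon$ is optimal up to the logarithm. Under monotonicity and Lipschitz continuity alone, the order $N^{-1/2}$ cannot be improved.

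## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the players are coupled through their costs and through their feasible sets. Most solution methods, including the descent methods of [1], assume that every player solves a convex problem; see the survey [2]. This excludes indivisible goods, start-up costs and unsplittable routes. Without convexity a pure equilibrium may not exist, and one has to ask how close to equilibrium a pure profile can be.

We begin with the model. Player $\nu=1,\dots,N$ chooses $x^\nu\in X_\nu\subset\mathbb R^{n_\nu}$, has cost $\theta_\nu(x^\nu,x^{-\nu})$, and contributes a vector $a_\nu(x^\nu)\in\mathbb R^d$ to the aggregate
$$s(x)=\sum_{\nu=1}^N a_\nu(x^\nu).$$
The shared constraint is $s(x)\in C$. The choice $C=\mathbb R^d$ gives an ordinary Nash game. We write $X=\prod_\nu X_\nu$ and $S=\operatorname{conv}s(X)$. The symbols $|\cdot|$, $P_C$ and $N_C$ denote the Euclidean norm, the projection onto $C$ and the normal cone. The following is assumed everywhere.

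**Assumption 1.** The sets $X_\nu$ are nonempty and compact. The functions $\theta_\nu$ and $a_\nu$ are continuous, and $|a_\nu|\le1$. The set $C$ is closed and convex, and it meets $S$.

**Definition 1.** A profile $x\in X$ is a *normalized $\varepsilon$-equilibrium for $C$* if $s(x)\in C$ and there is $\pi\in N_C(s(x))$ such that
$$\theta_\nu(x)+\langle\pi,a_\nu(x^\nu)\rangle\le\theta_\nu(w,x^{-\nu})+\langle\pi,a_\nu(w)\rangle+\varepsilon\qquad\text{for all }\nu\text{ and }w\in X_\nu .\tag{1}$$
When $C=\mathbb R^d$, we have $\pi=0$ and call $x$ an *$\varepsilon$-equilibrium*.

At such a profile, no feasible unilateral deviation gains more than $\varepsilon$. Moreover, the Nikaido–Isoda function
$$\Psi(x,y)=\sum_\nu[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})]$$
is at most $N\varepsilon$ for every feasible $y$.

Our main object is the *price game*
$$\theta_\nu(x)=f_\nu(x^\nu)+\langle a_\nu(x^\nu),\Phi(s(x))\rangle,\tag{2}$$
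where $f_\nu$ is continuous and $\Phi:S\to\mathbb R^d$. In a large game one takes $\Phi(s)=\bar\Phi(s/N)$, with the constants of $\bar\Phi$ fixed. We call this the *mean field scaling* and use it for the rest of this section.

For Lipschitz $\bar\Phi$, three kinds of results are available.

* The Shapley–Folkman lemma, used for markets by Starr [3], gives $\varepsilon=O(\sqrt d/N)$. The closest work to ours is that of Liu, Oudjane and Wan [4]. They prove bounds of this kind for general nonconvex aggregative games and give an algorithm for a class of congestion games.
* Sampling from a mixed equilibrium removes the dependence on $d$ at the cost of a slower rate. With $M$ actions per player, the theorem of Azrieli and Shmaya [5] gives $\varepsilon=O(\sqrt{\log(MN)/N})$; see also [6].
* If $\bar\Phi$ is a gradient, minimizing a potential gives $O(1/N)$ in every dimension. See [7] for the corresponding optimization problem.

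We show that the fast rate survives, up to a logarithm, without a potential. If $\bar\Phi$ is cocoercive, there is a pure $O((\log N)/N)$-equilibrium in every dimension and for all strategy sets. To our knowledge, no dimension-free rate better than $N^{-1/2}$ was known for this class.

Theorem 12 proves the bound for a wider class of finite games that need not have an aggregate. Theorem 13 treats players of arbitrary relative sizes: each one's regret is within a factor $O(\log N)$ of the bound on its own price impact. Theorem 15 gives a polynomial algorithm and allows shared constraints, up to a small translation of $C$. Theorem 16 gives lower bounds.

The method comes from the two-parameter regularization of [1, 8]. Those papers subtract $\frac\alpha2|x-y|^2$ from $\Psi(x,y)$ and compare the maximal values $V_\alpha$ and $V_\beta$ for $\beta>\alpha$. By [1, Lemma 8], the maximizer $y_\beta(x)$ satisfies
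$$|x-y_\beta(x)|^2\le \frac{2\,(V_\alpha(x)-V_\beta(x))}{\beta-\alpha}.\tag{3}$$
We replace the squared distance by the number of players who change their action. The parameter then becomes a switching cost, and the analogue of (3) bounds the expected number of players who switch. That number also bounds the error made in rounding a mixed profile. As a result, each fixed increase of the parameter divides the rounding error by a constant factor. Paying a fixed amount in each of logarithmically many stages is a familiar pattern from iterated rounding and partial colouring [9, 10].

Section 2 states the assumptions on the interaction and gives examples. Section 3 proves the lemmas on switching and rounding. Section 4 presents two methods and the main theorems, and Section 5 discusses their sharpness.

## 2. Main Assumption

The main assumption of [1] restricts only the interaction between the players: adding private costs cancels from its inequality. Our assumptions have the same feature, which is why the private costs can be arbitrary.

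**Assumption 2.** The costs have the form (2), and $\Phi$ is cocoercive with constant $\ell>0$:
$$|\Phi(s)-\Phi(t)|^2\le\ell\,\langle\Phi(s)-\Phi(t),s-t\rangle\qquad(s,t\in S).$$

Such a map is $\ell$-Lipschitz. A $\mu$-strongly monotone, $L$-Lipschitz map qualifies with $\ell=L^2/\mu$. In the mean field scaling, $\ell=\bar\ell/N$, where $\bar\ell$ is the constant of $\bar\Phi$. When $s/N$ is the empirical distribution of the actions, Assumption 2 is a quantitative form of Lasry–Lions monotonicity [11].

Writing $s-t=(s-z)-(t-z)$, we obtain for all $s,t,z\in S$
$$\langle\Phi(t)-\Phi(z),s-t\rangle\le|\Phi(t)-\Phi(z)|\,|s-z|-\frac1\ell|\Phi(t)-\Phi(z)|^2\le\frac\ell4|s-z|^2.\tag{4}$$

A *mixed profile* $y=(y^1,\dots,y^N)$ consists of finitely supported probability distributions on the sets $X_\nu$. For a mixed profile $y$, a pure profile $x$ and a price $p\in\mathbb R^d$, put
$$s(y)=\sum_\nu\mathbb E_{w\sim y^\nu}a_\nu(w),\qquad m(x,y)=\sum_\nu\bigl(1-y^\nu(x^\nu)\bigr),\qquad c_\nu(w,p)=f_\nu(w)+\langle a_\nu(w),p\rangle.$$
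Thus $m(x,y)$ is the expected number of players who leave $x$. The set of all $s(y)$ is $S$.

For existence, only an inequality like (4) is needed. Suppose that the $X_\nu$ are finite. The mixed profiles then form a product of simplices $\Delta\subset\mathbb R^n$, with one coordinate for each pair $(\nu,w)$, and the pure profiles are its vertices. Two pure profiles are *adjacent* if they differ in exactly one player.

**Assumption 3.** The sets $X_\nu$ are finite. There are a number $\Lambda>0$, a continuous map $F:\Delta\to\mathbb R^n$ and a map $G:\Delta\to\mathbb R^n$ such that, with $D(x,z)=\langle G(x)-G(z),x-z\rangle$:

(a) $\Psi(x,x')\le\langle F(x'),x-x'\rangle+2\Lambda$ for adjacent pure profiles $x,x'$;

(b) $\langle F(y)-F(z),x-y\rangle\le D(x,z)$ for all $x,y,z\in\Delta$;

(c) $D(x,x')\le\Lambda$ for adjacent pure profiles $x,x'$.

In (a), $\Psi(x,x')$ is the gain of the one player who deviates. Taking $x=z$ in (b) shows that $F$ is monotone. When $G$ is a multiple of $F$, condition (b) is angle-boundedness in the sense of Brezis and Browder [12]. The assumption is preserved under sums of games, with the constants $\Lambda$ adding.

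**Example 2.** For finite strategy sets, Assumption 2 implies Assumption 3 with $\Lambda=\ell$. Take
$$F_{\nu,w}(y)=c_\nu(w,\Phi(s(y))),\qquad G_{\nu,w}(y)=\tfrac\ell4\langle a_\nu(w),s(y)\rangle.$$
Then $D(x,z)=\frac\ell4|s(x)-s(z)|^2$, which gives (c), and (b) is (4). For $x'=(w,x^{-\nu})$, we have
$$\theta_\nu(x)-\theta_\nu(x')=c_\nu(x^\nu,\Phi(s(x')))-c_\nu(w,\Phi(s(x')))+\langle a_\nu(x^\nu),\Phi(s(x))-\Phi(s(x'))\rangle.\tag{5}$$
The last term is at most $2\ell$, which gives (a).

**Example 3.** Let each $X_\nu$ be a finite subset of a unit ball, and let
$$\theta_\nu(x)=f_\nu(x^\nu)+\sum_{j\ne\nu}(x^\nu)^TA_{\nu j}x^j.$$
Let $B$ be the block matrix with off-diagonal blocks $A_{\nu j}$ and zero diagonal blocks. In [1, Example 4], $B$ is required to be positive semidefinite. Since its trace is zero, this means that $B$ is skew-symmetric.

Suppose instead that, for some $\lambda>0$ and $\sigma\ge0$,
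$$Q=\tfrac12(B+B^T)+\lambda I\succeq0,\qquad \tfrac12|u^T(B-B^T)v|\le\sigma|u|_Q|v|_Q\quad\text{for all }u,v,$$
where $|u|_Q^2=u^TQu$. Write $\bar y$ for the vector of mean actions, and take
$$F_{\nu,w}(y)=f_\nu(w)+w^T((B+\lambda I)\bar y)^\nu,\qquad G_{\nu,w}(y)=\tfrac14(1+\sigma)^2w^T(Q\bar y)^\nu.$$
The left side of (b) is at most
$$(1+\sigma)|\bar y-\bar z|_Q|\bar x-\bar z|_Q-|\bar y-\bar z|_Q^2\le\tfrac14(1+\sigma)^2|\bar x-\bar z|_Q^2=D(x,z).$$
The diagonal blocks of $Q$ are $\lambda I$, and the error in (a) is at most $2\lambda$. Hence Assumption 3 holds with $\Lambda=(1+\sigma)^2\lambda$, however large the norm of $B$ is.

**Example 4.** In an arbitrary finite game, let $H(x)=(\theta_\nu(w,x^{-\nu}))_{\nu,w}$. Suppose that $|H(x)-H(x')|\le L|x-x'|$ for all vertices $x,x'$ of $\Delta$. Extend $H$ to $\Delta$ by Kirszbraun's theorem, and put $F(y)=H(y)+Ly$. This map is cocoercive with constant $2L$, so (b) holds with $G(y)=Ly/2$, as in (4). For adjacent profiles, both $D(x,x')$ and the error in (a) equal $L$. Thus Assumption 3 holds with $\Lambda=L$, and the game itself need not be monotone.

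The next two examples show why the standard arguments fail under Assumption 2.

**Example 5.** Take $n$ players with contributions $\pm e_1$ and $n$ players with contributions $\pm e_2$. Let $f_\nu=0$ and $\Phi(s)=(s_1+2s_2,\ s_2-2s_1)$, so that $\ell=5$. Change one player at a time so that the aggregate moves along
$$(n,n)\to(-n,n)\to(-n,-n)\to(n,-n)\to(n,n).$$
At every step, the deviating player gains more than $2n=N$. Hence no function on $X$ decreases along all such deviations, and the game has no approximate potential at the accuracy we seek.

**Example 6.** Let player $\nu=0,\dots,n$ choose $x^\nu=\pm1$ and contribute $x^\nu e_\nu$. Put $f_0(x^0)=-2x^0$, put $f_\nu=0$ for $\nu\ge1$, and let
$$\Phi(s)=s+\tfrac12|(s_1,\dots,s_n)|\,e_0.$$
This map is strongly monotone and satisfies Assumption 2 with $\ell=2$. In the unique mixed equilibrium of price-taking players, player $0$ chooses $+1$ and the others mix equally. In every pure profile with $x^0=+1$, player $0$ gains $\sqrt n-4$ by deviating. So every rounding within the support of that equilibrium has error of order $\ell\sqrt N$.

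## 3. Properties of Regularized Responses

We call $w$ a *$\gamma$-minimizer* of a function $q$ if $q(w)\le\inf q+\gamma$. The function $\mathbf 1_{\ne u}$ is $0$ at $u$ and $1$ elsewhere. The first lemma is our counterpart of (3).

**Lemma 7.** Let $p,q:X_\nu\to\mathbb R$ and $\alpha,\beta,\gamma\ge0$. Let $u$ be an $\alpha$-minimizer of $p$, and let the distribution $y^\nu$ be supported on $\gamma$-minimizers of $q+\beta\mathbf 1_{\ne u}$. Then every action in its support is a $(\beta+\gamma)$-minimizer of $q$, and
$$(\beta-\alpha-\gamma)\bigl(1-y^\nu(u)\bigr)\le(q-p)(u)-\mathbb E_{w\sim y^\nu}(q-p)(w).\tag{6}$$

*Proof.* The first claim follows from $q\le q+\beta\mathbf 1_{\ne u}\le q+\beta$. For $w\ne u$ in the support, we have $q(w)+\beta\le q(u)+\gamma$ and $p(u)\le p(w)+\alpha$. Adding these gives
$$\beta-\alpha-\gamma\le(q-p)(u)-(q-p)(w).$$
Multiply by $y^\nu(w)$ and sum over $w\neq u$. ∎

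The next two lemmas bound the rounding error by the expected number of switches.

**Lemma 8.** Under Assumption 3, let $x$ be pure and $y\in\Delta$. There is a pure profile $x'$ in the support of $y$ with $D(x',y)\le\Lambda\,m(x,y)$.

*Proof.* Draw the components of a pure profile $Y$ independently from $y$. Let $Y_{(\nu)}$ be $Y$ with its $\nu$th component redrawn independently. We have $\mathbb EY=y$ and $\sum_\nu\mathbb E[Y-Y_{(\nu)}\mid Y]=Y-y$. Each pair $(Y,Y_{(\nu)})$ is exchangeable. Therefore
$$\mathbb ED(Y,y)=\mathbb E\langle G(Y),Y-y\rangle=\sum_\nu\mathbb E\langle G(Y),Y-Y_{(\nu)}\rangle=\frac12\sum_\nu\mathbb ED(Y,Y_{(\nu)}).$$
If $Y\ne Y_{(\nu)}$, then one of the two draws differs from $x^\nu$. This has probability at most $2(1-y^\nu(x^\nu))$. By Assumption 3(c), $\mathbb ED(Y,y)\le\Lambda m(x,y)$, and some outcome is at most the mean. ∎

For shared constraints, the rounding error must also be small in each fixed direction. We use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [13], with the constant from [14]:

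> Given vectors $b_1,\dots,b_r$ of Euclidean norm at most $1$, one can sample signs $\sigma\in\{\pm1\}^r$ in polynomial time such that $\mathbb E\exp\langle u,\sum_i\sigma_ib_i\rangle\le\exp(|u|^2/2)$ for all $u$.

After multiplying by an independent random sign, we may assume $\mathbb E\sigma=0$. We apply the walk one binary digit at a time, as in [15]. A mixed profile is *dyadic of depth $J$* if all its probabilities are multiples of $2^{-J}$.

**Lemma 9.** Let $x$ be pure, and let $y$ be dyadic of depth $J$. In time polynomial in $J$, $d$ and the total size of the supports, one can sample a pure profile $x'$ in the support of $y$ such that $\xi=s(x')-s(y)$ satisfies
$$\mathbb E|\xi|^2\le20\,m(x,y),\qquad\mathbb E\exp\langle u,\xi\rangle\le\exp(|u|^2)\quad(u\in\mathbb R^d).\tag{7}$$

*Proof.* Put $y_J=y$. For $j=J,\dots,1$, we construct $y_{j-1}$ of depth $j-1$ from $y_j$.

Each player has an even number of actions whose probability is an odd multiple of $2^{-j}$. Group these actions in pairs within each player, and let $r_j$ be the total number of pairs. Each pair of player $\nu$ contains an action other than $x^\nu$, so
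$$r_j\le2^jm(x,y_j).$$

For the $i$th pair $(w,w')$, belonging to player $\nu$, put $v_i=a_\nu(w)-a_\nu(w')$. Run the walk on the vectors $(v_i,e_i)/\sqrt5\in\mathbb R^{d+r_j}$, which have norm at most $1$. The signs satisfy
$$\mathbb E\exp\Bigl(\Bigl\langle u,\sum_i\sigma_iv_i\Bigr\rangle+\langle t,\sigma\rangle\Bigr)\le\exp\Bigl(\tfrac52(|u|^2+|t|^2)\Bigr).\tag{8}$$
Taking $u=0$ and expanding at $t=0$ gives $\mathbb E\sigma\sigma^T\preceq5I$. Hence $\mathbb E|\sum_i\sigma_iv_i|^2\le5\sum_i|v_i|^2\le20r_j$.

For each pair, add $\sigma_i2^{-j}$ to the probability of $w$ and subtract it from that of $w'$. The result $y_{j-1}$ is a mixed profile of depth $j-1$, and its supports have not grown. Finally put $x'=y_0$.

The sequence $y_J,\dots,y_0$ is a martingale, so $\mathbb Em(x,y_j)=m(x,y)$. The increments of $s(y_j)$ are the vectors $2^{-j}\sum_i\sigma_iv_i$, and they are orthogonal in $L^2$. Thus
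$$\mathbb E|\xi|^2\le\sum_{j\ge1}4^{-j}\cdot20\cdot2^jm(x,y)=20\,m(x,y).$$
Applying (8) conditionally at each step gives the second bound, because $\frac52\sum_{j\ge1}4^{-j}<1$. ∎

The last lemma solves the convexified subproblems. It combines the projection method for cocoercive maps [16, Chapter 12] with the Frank–Wolfe method.

**Lemma 10.** Let $P:S\to\mathbb R^d$ be cocoercive with constant $L$, let $\varphi_\nu:X_\nu\to\mathbb R$ be bounded, and let $0<\gamma\le L$. Suppose that we can evaluate $P$, $\varphi_\nu$ and $a_\nu$, and can minimize $\varphi_\nu+\langle a_\nu,p\rangle$ for any $p$. Then, with a number of such calls polynomial in $N$ and $L/\gamma$, we can find a dyadic mixed profile $y$ such that each $y^\nu$ is supported on $\gamma$-minimizers of $\varphi_\nu+\langle a_\nu,P(s(y))\rangle$. Its depth and the size of its supports are also polynomial.

*Proof.* Write $\varphi(y)=\sum_\nu\mathbb E_{y^\nu}\varphi_\nu$. Let $Z\subset\mathbb R^{d+1}$ be the closure of the set of all $(s(y),\varphi(y))$. It is compact and convex. By [16, Corollary 2.2.5], there is $(s_*,\varphi_*)\in Z$ with
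$$\varphi_*-\varphi+\langle P(s_*),s_*-s\rangle\le0\qquad((s,\varphi)\in Z).\tag{9}$$

Start from any pure profile $y_0$, and write $(s_i,\varphi_i)=(s(y_i),\varphi(y_i))$. To obtain $y_{i+1}$, apply the Frank–Wolfe method on $Z$ to the function
$$\varphi+\langle P(s_i),s\rangle+\tfrac L2|s-s_i|^2.$$
A linear minimization requires one call for each player. The curvature constant is at most $4LN^2$, since $\operatorname{diam}S\le2N$. By [17, Theorem 2], within $O(1+LN^2/\zeta)$ steps some iterate has duality gap at most $\zeta$. With $\delta_i=s_{i+1}-s_i$, this means that
$$\varphi_{i+1}-\varphi+\langle P(s_i)+L\delta_i,s_{i+1}-s\rangle\le\zeta\qquad((s,\varphi)\in Z).\tag{10}$$

Add (10) at $(s_*,\varphi_*)$ to (9) at $(s_{i+1},\varphi_{i+1})$. Cocoercivity gives $\langle P(s_i)-P(s_*),s_{i+1}-s_*\rangle\ge-\frac L4|\delta_i|^2$, and hence
$$\tfrac L4|\delta_i|^2\le\zeta+\tfrac L2\bigl(|s_i-s_*|^2-|s_{i+1}-s_*|^2\bigr).$$
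So some $i<T$ has $|\delta_i|^2\le4\zeta/L+8N^2/T$.

Define the regret of an action as the excess of $\varphi_\nu+\langle a_\nu,P(s_{i+1})\rangle$ over its minimum. By (10), the sum of the expected regrets under $y_{i+1}$ is at most $\zeta+4LN|\delta_i|$. We can make this at most $\eta=\gamma^2/(24L)$ with $T$ and $L/\zeta$ polynomial in $N$ and $L/\gamma$.

The actions with regret above $\gamma/2$ then have total mass at most $2\eta/\gamma$. Move this mass to exact minimizers. Next round all probabilities down to multiples of $2^{-J}$, again moving the excess to exact minimizers. For logarithmically large $J$, the total mass moved is at most $3\eta/\gamma$. The aggregate moves by at most $6\eta/\gamma$. Updating the price therefore changes each regret by at most $12L\eta/\gamma=\gamma/2$. ∎

## 4. Two Methods for Finding Pure Approximate Equilibria

Both methods alternate between solving a convexified game with a switching cost and rounding its solution. The switching cost rises after every rounding. The first method treats games without shared constraints.

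**Algorithm 11.** Let Assumption 3 hold. Choose any pure profile $x^{-1}$, and put $K=\lceil\ln N\rceil$ and $\beta_k=\mathrm e\Lambda k$.

*Iteration $k=0,\dots,K$.* Find $y^k\in\Delta$ such that each $y^{k,\nu}$ is supported on minimizers of
$$w\mapsto F_{\nu,w}(y^k)+\beta_k\mathbf 1_{\ne x^{k-1,\nu}}(w).$$
Then choose a pure profile $x^k$ in the support of $y^k$ with $D(x^k,y^k)\le\Lambda\,m(x^{k-1},y^k)$.

The first step is a variational inequality on $\Delta$ with a continuous monotone map, so it has a solution [16, Corollary 2.2.5]. The second step is possible by Lemma 8.

**Theorem 12.** Let $C=\mathbb R^d$, and let Assumption 3 hold. Then $x^K$ is a pure $\varepsilon$-equilibrium with
$$\varepsilon=\bigl(\mathrm e\lceil\ln N\rceil+3\bigr)\Lambda.$$

*Proof.* Put $D_k=D(x^k,y^k)$. Then $D_0\le\Lambda N$. By Lemma 7, each $x^{k,\nu}$ is a $\beta_k$-minimizer of $w\mapsto F_{\nu,w}(y^k)$.

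For $k\ge1$, apply (6) with $p=F(y^{k-1})$, $q=F(y^k)$, $\alpha=\beta_{k-1}$, $\beta=\beta_k$ and $\gamma=0$. Summing over the players and using Assumption 3(b), we obtain
$$\mathrm e\Lambda\,m(x^{k-1},y^k)\le\langle F(y^k)-F(y^{k-1}),x^{k-1}-y^k\rangle\le D_{k-1}.$$
Thus $D_k\le D_{k-1}/\mathrm e$, and so $D_K\le\Lambda$.

Let $x'$ be adjacent to $x^K$. Parts (a) and (b) of Assumption 3 give
$$\Psi(x^K,x')\le\langle F(x'),x^K-x'\rangle+2\Lambda\le\langle F(y^K),x^K-x'\rangle+D_K+2\Lambda\le\beta_K+3\Lambda.\qquad∎$$

In a price game, each player can follow a separate schedule of switching costs. This gives a bound in terms of that player's own size, regardless of how large the other players are.

**Theorem 13.** Let $C=\mathbb R^d$, let Assumption 2 hold, and suppose that $|a_\nu|\le r_\nu$ with $r_\nu>0$. Then there is $x\in X$ such that, for every player $\nu$,
$$\theta_\nu(x)-\min_{w\in X_\nu}\theta_\nu(w,x^{-\nu})\le(4\log_2N+22)\,\ell\,r_\nu^2.$$
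In particular, in the mean field scaling there is a pure $\varepsilon$-equilibrium with $\varepsilon=(4\log_2N+22)\bar\ell/N$.

*Proof.* We may assume that the $X_\nu$ are finite. The general case follows by taking finer and finer finite nets and passing to a convergent subsequence.

Put $h_k=2^{-k}(\sum_\nu r_\nu^2)^{1/2}$. At stage $0$, all players are *free*. At stage $k\ge1$, player $\nu$ is

* *free* if $r_\nu\le h_k/\sqrt{2N}$;
* *active* if $h_k/\sqrt{2N}<r_\nu\le h_k$;
* *frozen* if $r_\nu>h_k$.

A player moves through these states only in this order, and is active in at most $\frac12\log_2N+\frac32$ stages. Let $\beta_{\nu,k}$ be $8\ell r_\nu^2$ times the number of stages up to $k$ in which $\nu$ is active.

At stage $k$, the frozen players keep their actions from $x^{k-1}$. For the others, solve a variational inequality as in Algorithm 11. This gives a mixed profile $y^k$, with aggregate $z^k=s(y^k)$, in which each player who is not frozen uses only minimizers of
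$$c_\nu(\cdot,\Phi(z^k))+\beta_{\nu,k}\mathbf 1_{\ne x^{k-1,\nu}}.$$
By Lemma 7, these actions are $\beta_{\nu,k}$-minimizers of $c_\nu(\cdot,\Phi(z^k))$.

We show by induction that some pure profile $x^k$ in the support of $y^k$ satisfies
$$|s(x^k)-z^k|\le h_k.\tag{11}$$
For $k=0$, independent sampling has total variance at most $\sum_\nu r_\nu^2=h_0^2$.

Let $k\ge1$. Put $m_\nu=1-y^{k,\nu}(x^{k-1,\nu})$ and $g_k=\Phi(z^k)-\Phi(z^{k-1})$. Consider the quantity
$$\langle g_k,\ a_\nu(x^{k-1,\nu})-\mathbb E_{y^{k,\nu}}a_\nu\rangle.$$
It vanishes for a frozen player. By (6), it is nonnegative for a free player and at least $8\ell r_\nu^2m_\nu$ for an active one. Summing, and using (4) and (11) at stage $k-1$, we get
$$8\ell\sum_{\nu\text{ active}}r_\nu^2m_\nu\le|g_k|h_{k-1}-\frac{|g_k|^2}\ell\le\ell h_k^2.\tag{12}$$
Independent sampling from $y^k$ therefore has total variance at most
$$\sum_{\nu\text{ free}}r_\nu^2+\sum_{\nu\text{ active}}4r_\nu^2m_\nu\le\tfrac12h_k^2+\tfrac12h_k^2.$$
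This proves (11). The left side of (12) is nonnegative, so we also have $|g_k|\le\ell h_{k-1}$.

Stop at a stage $K$ at which all players are frozen. Then $x=x^K$ satisfies $s(x)=z^K$. Suppose that player $\nu$ is first frozen at stage $k$. Its action $x^\nu$ is a $\beta_{\nu,k-1}$-minimizer at the price $\Phi(z^{k-1})$, and
$$|\Phi(s(x))-\Phi(z^{k-1})|\le\ell\sum_{j\ge k}h_{j-1}=4\ell h_k<4\ell r_\nu.$$
Hence $x^\nu$ is a $(\beta_{\nu,k-1}+8\ell r_\nu^2)$-minimizer of $c_\nu(\cdot,\Phi(s(x)))$.

A deviation by $\nu$ moves the price by at most $2\ell r_\nu$, which adds at most $2\ell r_\nu^2$ to its gain. Since $\beta_{\nu,k-1}\le(4\log_2N+12)\ell r_\nu^2$, the bound follows. ∎

The second method solves its subproblems inexactly and allows shared constraints. Assumption 1 does not guarantee that any pure profile is feasible. We therefore allow a small translation of $C$, in the spirit of the near-feasible solutions of [18]. The multiplier is updated as in the method of multipliers.

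Let $R$ be an upper bound on $c_\nu(w,\Phi(s))-c_\nu(w',\Phi(s))$ over all $\nu$, all $w,w'\in X_\nu$ and all $s\in S$. The method uses evaluations of $f_\nu$, $a_\nu$, $\Phi$ and $P_C$. It also uses a *best response oracle*, which minimizes $c_\nu(\cdot,p)$ over $X_\nu$ for a given $p$. The same oracle handles a switching cost: one compares its answer with the current action.

**Algorithm 14.** Let Assumption 2 hold, and let $0<\delta<1/2$. Put
$$K=\lceil\log_3(20N/\delta)\rceil,\qquad\rho=(K+1)^2N^2(R+\ell),\qquad\beta_k=17k\ell.$$
Choose any $x^{-1}\in X$, and put $\tau^{-1}=\pi^{-1}=0$.

*Iteration $k=0,\dots,K$.* Define
$$v_k(s)=P_C\bigl(s-\tau^{k-1}+\pi^{k-1}/\rho\bigr),\qquad\Pi_k(s)=\pi^{k-1}+\rho\bigl(s-\tau^{k-1}-v_k(s)\bigr).$$

1. Compute $y^k$ by Lemma 10, with $P=\Phi+\Pi_k$, $\varphi_\nu=f_\nu+\beta_k\mathbf 1_{\ne x^{k-1,\nu}}$ and $\gamma=\ell$.
2. Round $y^k$ to a pure profile $x^k$ by Lemma 9.
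3. Put $z^k=s(y^k)$, $\pi^k=\Pi_k(z^k)$ and $\tau^k=s(x^k)-v_k(z^k)$.

**Theorem 15.** Let Assumption 2 hold. Algorithm 14 makes a number of oracle calls polynomial in $N$, $1+R/\ell$ and $\log(1/\delta)$. Its number of arithmetic operations is polynomial in these quantities and $d$. Its output has the following properties.

(a) With probability at least $1-\delta$, the profile $x^K$ is a normalized $\varepsilon$-equilibrium for $C+\tau^K$, with multiplier $\pi^K$ and $\varepsilon=(17K+4)\ell$.

(b) For any fixed unit vectors $u_1,\dots,u_m$, with probability at least $1-\delta$,
$$\max_j|\langle u_j,\tau^K\rangle|\le1+2\sqrt{(K+1)\ln(2m/\delta)}.$$

If $C=\{s:\langle u_j,s\rangle\le b_j,\ j\le m\}$, then (b) bounds the change in each capacity $b_j$. For fixed $\delta$, the mean field scaling gives the rates stated in the abstract. If $C=\mathbb R^d$, the translation has no effect.

*Proof.* The map $I-P_C$ is firmly nonexpansive, so $\Pi_k$ is cocoercive with constant $\rho$. Since $|u+v|^2\le(\ell+\rho)(|u|^2/\ell+|v|^2/\rho)$, the map $\Phi+\Pi_k$ is cocoercive with constant $\ell+\rho$. Lemmas 9 and 10 now give the complexity claims.

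By the characterization of the projection, $\Pi_k(s)\in N_C(v_k(s))$. Hence, for $k\ge0$,
$$s(x^k)-\tau^k\in C,\qquad\pi^k\in N_C\bigl(s(x^k)-\tau^k\bigr).\tag{13}$$
For $k\ge1$, it follows that $v_k(s(x^{k-1}))=s(x^{k-1})-\tau^{k-1}$, and thus
$$\Pi_k(s(x^{k-1}))=\pi^{k-1}.\tag{14}$$

Put $\xi^k=s(x^k)-z^k$ and $m_k=m(x^{k-1},y^k)$. By Lemma 7, each $x^{k,\nu}$ is a $(\beta_k+\ell)$-minimizer of $c_\nu(\cdot,\Phi(z^k)+\pi^k)$. For $k\ge1$, sum (6) over the players with $\alpha=\beta_{k-1}+\ell$, $\beta=\beta_k$ and $\gamma=\ell$. This gives
$$15\ell\,m_k\le\langle\Phi(z^k)-\Phi(z^{k-1}),s(x^{k-1})-z^k\rangle+\langle\pi^k-\pi^{k-1},s(x^{k-1})-z^k\rangle.$$
We bound the first term by (4), and the second by (14) and the cocoercivity of $\Pi_k$. The result is
$$15\ell\,m_k+\frac1\rho|\pi^k-\pi^{k-1}|^2\le\frac\ell4|\xi^{k-1}|^2.\tag{15}$$

(a) By (7) and (15),
$$\mathbb E|\xi^k|^2\le20\,\mathbb Em_k\le\tfrac13\,\mathbb E|\xi^{k-1}|^2.$$
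Also $\mathbb E|\xi^0|^2\le20N$. Hence $\mathbb E|\xi^K|^2\le\delta$, and $|\xi^K|\le1$ with probability at least $1-\delta$.

On this event, write $x=x^K$ and $x'=(w,x^{-\nu})$. By (5) and (4),
$$\begin{aligned}
\theta_\nu(x)-\theta_\nu(x')+\langle\pi^K,a_\nu(x^\nu)-a_\nu(w)\rangle
&\le(\beta_K+\ell)+\langle\Phi(s(x'))-\Phi(z^K),s(x)-s(x')\rangle+2\ell\\
&\le(17K+4)\ell.
\end{aligned}$$
Together with (13), this is Definition 1 for $C+\tau^K$.

(b) The definitions give $\tau^k-\tau^{k-1}=\xi^k+(\pi^k-\pi^{k-1})/\rho$. Thus
$$\tau^K=\sum_{k=0}^K\xi^k+\frac{\pi^K}\rho.$$

We first bound $\pi^K$. By Assumption 1, some mixed profile $\hat y$ has $s(\hat y)\in C$, and then $\Pi_0(s(\hat y))=0$. For $w$ in the support of $y^{0,\nu}$ and any $w'\in X_\nu$, Step 1 gives $\langle\pi^0,a_\nu(w)-a_\nu(w')\rangle\le R+\ell$. Averaging over $y^0$ and $\hat y$, and using the cocoercivity of $\Pi_0$, we obtain
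$$\frac1\rho|\pi^0|^2\le\langle\pi^0,z^0-s(\hat y)\rangle\le N(R+\ell).$$
For $k\ge1$, inequality (15) and $|\xi^{k-1}|\le2N$ give $|\pi^k-\pi^{k-1}|^2\le\rho\ell N^2$. By the choice of $\rho$, each of the $K+1$ increments has norm at most $\rho/(K+1)$. Hence $|\pi^K|/\rho\le1$.

Applying (7) conditionally at each iteration gives
$$\mathbb E\exp\Bigl\langle u,\sum_{k=0}^K\xi^k\Bigr\rangle\le\exp\bigl((K+1)|u|^2\bigr).$$
Therefore $|\langle u_j,\sum_k\xi^k\rangle|>t$ has probability at most $2\exp(-t^2/(4(K+1)))$. A union bound over $j$ completes the proof. ∎

## 5. Sharpness

One family of games shows both that the dependence on $\ell$ is correct and that monotonicity alone is not enough.

**Theorem 16.** Let $n\ge4$ and $0\le\mu\le1$. There is a finite price game with $N=2n$, $C=\mathbb R^d$, $f_\nu=0$ and $|a_\nu|=1$ that has the following properties. Its price map is linear, has monotonicity modulus $\mu$, and has Lipschitz constant $\sqrt{1+\mu^2}$. Every pure $\varepsilon$-equilibrium satisfies
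$$\varepsilon\ge\tfrac14\min\{\sqrt n,\ 1/\mu\},$$
where $1/0=\infty$.

*Proof.* Write the aggregate as $(s,t)\in\mathbb R^n\times\mathbb R^n$, and put
$$\Phi(s,t)=(\mu s+t,\ \mu t-s).$$
There are two groups of $n$ players. Player $i$ of the first group contributes $(s_ie_i,0)$ with $s_i=\pm1$. Player $j$ of the second group contributes $(0,u_j)$ with $u_j\in\{\pm1/\sqrt n\}^n$. Thus $t=\sum_ju_j$, and the costs in the two groups are
$$\mu+s_it_i\qquad\text{and}\qquad\mu+\langle u_j,\ \mu(t-u_j)-s\rangle.$$

At an $\varepsilon$-equilibrium, the first group satisfies $2s_it_i\le\varepsilon$. Hence $\langle s,t\rangle\le n\varepsilon/2$.

Each player of the second group can deviate to $s/\sqrt n$. Summing the gains from these deviations, we get
$$\begin{aligned}
n\varepsilon&\ge\sum_j\Bigl\langle u_j-\frac s{\sqrt n},\ \mu(t-u_j)-s\Bigr\rangle\\
&=n\sqrt n+\mu(|t|^2-n)-\Bigl(1+\frac{\mu(n-1)}{\sqrt n}\Bigr)\langle s,t\rangle\\
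&\ge n\sqrt n-\mu n-\frac{n\varepsilon}2(1+\mu\sqrt n).
\end{aligned}$$
Therefore
$$\varepsilon\ge\frac{2(\sqrt n-\mu)}{3+\mu\sqrt n}\ge\frac{\sqrt n}{3+\mu\sqrt n}\ge\frac14\min\{\sqrt n,\ 1/\mu\}.\qquad∎$$

For $n^{-1/2}\le\mu\le1$, this game has $\ell=(1+\mu^2)/\mu\le2/\mu$, so $\varepsilon\ge\ell/8$. Thus the bounds on $\varepsilon$ in Theorems 12, 13 and 15 are optimal up to the logarithm.

For any $L$-Lipschitz price map, stage $0$ in the proof of Theorem 13 gives the classical bound $2L(\sqrt N+1)$. Consider now $L$-Lipschitz, strongly monotone prices with condition number $\kappa=L/\mu\ge2$. The worst possible error lies between constant multiples of
$$L\min\{\kappa,\sqrt N\}\qquad\text{and}\qquad L\min\{\kappa\log N,\sqrt N\}.$$

For $\mu=0$, the interaction matrix in Theorem 16 is skew-symmetric, so it satisfies the condition of [1, Example 4]. In the mean field scaling its error is of order $N^{-1/2}$. So that condition alone does not improve the sampling rate for nonconvex strategy sets.

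The factor $\sqrt{\log m}$ in Theorem 15(b) is also necessary. Let player $\nu$ contribute $\pm e_\nu\in\mathbb R^N$, and impose the $m=2^N$ constraints $\langle u,s\rangle\le0$ with $u\in\{\pm1/\sqrt N\}^N$. They hold at $0\in S$, but every pure profile violates one of them by $\sqrt{\log_2m}$.

Two questions remain open here. We do not know whether the factor $\log N$ can be removed. We also do not know the best rate for merely monotone nonlinear prices when each player has few actions, since half of the players in Theorem 16 have $2^n$ actions.
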